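# WHEN IS MUON IMMUNE TO DATA IMBALANCE? A SHARP THRESHOLD FOR WIDE NONLINEAR BIGRAM NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Theory that links Muon's advantage to imbalanced data has mostly treated linear models. We study wide nonlinear networks with all layers trained jointly by full-batch Muon, using exact polar factors and no momentum. We compute an explicit *kernel margin* from the network and its inputs. When the margin is positive, every example is learned at a rate that does not depend on the example frequencies, under both mean-squared error (MSE) and cross-entropy (CE). The learning rates and the required width do not depend on the frequencies either. For orthonormal inputs, as in bigram models, the threshold is sharp: when the margin is negative, the CE loss of a rare token can increase for arbitrarily many steps under any fixed schedule.

Every centered nonlinear activation gives a positive margin on bigram inputs. With logarithmic depth and layerwise learning rates, it does so on any pairwise nonparallel inputs, and the MSE of every example is below $2^{-t}$ after $t$ steps. In contrast, for odd activations and dense inputs, Adam and gradient descent can need $\Omega(\sqrt\kappa\log(1/\epsilon))$ steps at frequency ratio $\kappa$, however they are tuned, as long as they stay in a region near initialization that contains Muon's trajectory.

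## 1 INTRODUCTION

Rare tokens are learned slowly by gradient descent (GD), and this has become a leading account of the success of Adam and Muon (Kunstner et al., 2024; Wang et al., 2026). Anonymous (2027) showed that the account is incomplete. In a linear bigram model with one frozen layer, imbalance either rescales Hessian blocks or makes them anisotropic. Adam cancels the first effect, while Muon can reduce both. Their Muon bound covers one step and depends on the spectrum of the current error, which it does not control. They leave jointly trained nonlinear networks as an open direction.

We take up that direction and ask *when Muon's speed is independent of the frequencies altogether*. We require a guarantee for each example, however rare, along the whole trajectory. A descent inequality for the population loss is of little use here, because that loss barely registers a rare example.

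We therefore study the effect of a Muon step on one example. In each layer, the example's gradient is the outer product of a backward vector and a forward vector. The parts of these vectors that no other example shares yield progress regardless of frequency. The shared parts can cause harm, but only by an amount that is also independent of frequency. In wide networks both quantities can be computed.

We make three contributions.

- **Frequency-free convergence of joint training.** A positive kernel margin gives per-example convergence in wide networks, simultaneously for all frequency vectors (Theorem 2). For two layers and smooth centered activations, we give an explicit width and allow vocabularies much larger than it (Theorem 6).
- **A sharp threshold.** For orthonormal inputs, a negative margin rules out such a guarantee under CE (Theorem 3). Both signs occur in standard networks. With equal learning rates across layers, tanh has a positive margin at every depth. ReLU has a positive margin at depth two and a negative one at large depth (Corollary 4).
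- **A separation from GD and Adam.** With odd activations and dense inputs, GD and Adam obey the classical $\sqrt\kappa$ lower bound near initialization. So does Muon if the activation is linear and the output is scalar (Theorem 5). In this setting, Muon's immunity comes from the nonlinearity.

Related work is discussed in Appendix A, and the proofs follow in Appendices B–F.

## 2 A JOINTLY TRAINED NONLINEAR MODEL

**Data.** There are $n$ examples, with unit inputs $x_i\in\mathbb R^d$, targets $y_i\in\mathbb R^K$, and frequencies $\pi_i>0$ summing to one. Bigram data is the case in which $x_i=e_i$ and $y_i$ is the distribution of the next token.

**Network.** The network has $L\ge2$ weight matrices and hidden width $m$:

$$h_i^0=x_i,\qquad z_i^l=W_lh_i^{l-1},\qquad h_i^l=\sigma(z_i^l)/\sqrt m,\qquad f_i(W)=z_i^L(W)-z_i^L(W^0).$$

The initial weights $W^0$ are independent standard Gaussians, and the subtraction makes predictions start at zero. The activation is Lipschitz and continuously differentiable outside a finite set, on which $\sigma'$ may be assigned any values. It is scaled so that $\mathbb E\sigma(Z)^2=1$ for $Z\sim\mathcal N(0,1)$. We call it *centered* if $\mathbb E\sigma(Z)=0$, and *nonlinear* if it is not affine.

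For $u\in\mathbb R^K$, the backward vectors are $a_i^L(u)=u$ and $a_i^l(u)=\sigma'(z_i^l)\odot W_{l+1}^\top a_i^{l+1}(u)/\sqrt m$. The gradient of $u^\top f_i$ in $W_l$ is

$$J_i^l(u;W)=a_i^l(u)\,(h_i^{l-1})^\top .$$

**Losses.** The population loss is $\mathcal L=\sum_i\pi_i\ell_i$. Under MSE, $\ell_i=\frac12\|f_i-y_i\|^2$ with $\|y_i\|\le1$. Under CE, $K\ge2$, each $y_i$ is a probability vector, and $\ell_i=\mathrm{KL}(y_i\,\|\,\mathrm{softmax}f_i)$.

**Training.** If $G=U\Sigma V^\top$ is a compact SVD, let $\mathrm{polar}(G)=UV^\top$, with $\mathrm{polar}(0)=0$. Throughout, Muon (Jordan et al., 2024) means the momentum-free update

$$W_l^{t+1}=W_l^t-\eta_t\lambda_l\,\mathrm{polar}\big(\nabla_{W_l}\mathcal L(W^t)\big),\qquad l=1,\dots,L, \tag{1}$$

where the layer multipliers $\lambda_l>0$ are fixed. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ is the nuclear norm.

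## 3 PROGRESS ON ONE EXAMPLE UNDER ARBITRARY FREQUENCIES

Each layer's gradient has the form $G=\sum_j\pi_ja_jh_j^\top$. To first order, a step along $-\mathrm{polar}(G)$ reduces $\ell_i$ at the rate $a_i^\top\mathrm{polar}(G)h_i$.

Let $a_i^\parallel$ be the length of the projection of $a_i$ onto $\mathrm{span}\{a_j:j\ne i\}$, and let $a_i^\perp$ be its distance from that span. Define $h_i^\parallel$ and $h_i^\perp$ likewise, and set

$$\mu_i:=a_i^\perp h_i^\perp-a_i^\parallel h_i^\parallel . \tag{2}$$

**Theorem 1** (Frequency-free progress). *For all positive weights and every $i$,*

$$a_i^\top\mathrm{polar}(G)\,h_i\ge\mu_i. \tag{3}$$

*Moreover, let $A$ and $B$ be matrices of equal size. Let $\Pi_c$ and $\Pi_r$ project onto the orthogonal complements of the column and row spaces of $A$. Then*

$$\inf_{s>0}\langle B,\mathrm{polar}(A+sB)\rangle=\lim_{s\downarrow0}\langle B,\mathrm{polar}(A+sB)\rangle=\langle B,\mathrm{polar}(A)\rangle+\|\Pi_cB\Pi_r\|_* . \tag{4}$$

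Both statements rest on the classical description of the subdifferential of the nuclear norm (Watson, 1992). In (4), $B$ is the gradient of a rare example and $A$ is the gradient of all the others. The last term is progress that survives as the frequency tends to zero.

The same limit distinguishes the three optimizers. For normalized GD it is $\langle B,A\rangle/\|A\|_F$, with no such term. For sign descent, a memoryless form of Adam, it is $\langle B,\mathrm{sign}A\rangle+\sum_{A_{pq}=0}|B_{pq}|$. Sign descent thus protects an example that has its own *coordinates*, as in an embedding table. Muon protects an example that has its own *directions*, and a nonlinear network can supply these in its hidden layers.

## 4 CONVERGENCE ANALYSIS IN WIDE NETWORKS

For standard Gaussians $Z,Z'$ with correlation $\rho$, let $\hat\sigma(\rho)=\mathbb E\sigma(Z)\sigma(Z')$. Then $\hat\sigma(\rho)=\sum_kc_k^2\rho^k$, where the $c_k$ are the Hermite coefficients of $\sigma$, and $\hat\sigma'(\rho)=\mathbb E\sigma'(Z)\sigma'(Z')$ (Daniely et al., 2016). Put $\chi=\hat\sigma'(1)$, which is positive for nonconstant $\sigma$. The forward and backward correlation matrices are

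$$Q^0_{ij}=\langle x_i,x_j\rangle,\qquad Q^l_{ij}=\hat\sigma(Q^{l-1}_{ij}),\qquad P^l_{ij}=\prod_{k=l}^{L-1}\frac{\hat\sigma'(Q_{ij}^{k-1})}{\chi}.$$

Write $p_l=\lambda_{\min}(P^l)$, $q_l=\lambda_{\min}(Q^{l-1})$, and $w_l=\lambda_l\chi^{(L-l)/2}$. The *kernel margin* and its natural scale are

$$\gamma_*:=\sum_{l=1}^Lw_l\Big[\sqrt{p_lq_l}-\sqrt{(1-p_l)(1-q_l)}\Big],\qquad\Gamma_*:=\sum_{l=1}^Lw_l. \tag{5}$$

A layer contributes positively exactly when $p_l+q_l>1$.

### 4.1 POSITIVE MARGIN

**Theorem 2** (Frequency-free convergence). *Fix $Q^0,K,L,\sigma$ and the multipliers, and suppose $\gamma_*>0$. Choose $0<\gamma<\gamma_*$ and $\Gamma>\Gamma_*$ with $\theta:=\gamma/\Gamma\le1/\sqrt2$. Each statement below holds with probability tending to one as $m\to\infty$, simultaneously for all frequencies, all admissible targets, and all examples $i$.*

*(a) Under MSE with $\eta_t=(\theta/\Gamma)(1-\theta^2)^{t/2}$,*
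$$\ell_i(W^t)\le\tfrac12(1-\theta^2)^t\qquad\text{for all }t\ge0.$$

*(b) Under CE with one-hot targets, $\eta_t=\theta/(8\Gamma)$, and any fixed horizon $T$,*
$$\ell_i(W^t)\le K(1-\theta^2/32)^t\qquad\text{for all }t\le T.$$

*(c) Under CE with arbitrary targets, fix $\epsilon\in(0,\frac12]$. Set $M=\sqrt K\log(K/\epsilon)\,(\epsilon^{-1}\log K)^{1/\theta}$, $T=\lceil M^2/\epsilon\rceil$, and $\eta_t=M/(\Gamma T)$. Then $\ell_i(W^T)\le4\epsilon$.*

The width, the initialization, and the schedule are all chosen before the frequencies. An example of frequency $10^{-100}$ therefore receives the same guarantee as the most common one, in the same finite network. Since the targets are also arbitrary, output imbalance is covered along with input imbalance.

### 4.2 NEGATIVE MARGIN

For $n\ge2$ orthonormal inputs, set $\rho_0=0$ and $\rho_l=\hat\sigma(\rho_{l-1})$. Then

$$q_l=1-\rho_{l-1},\qquad p_l=1-\prod_{k=l}^{L-1}\frac{\hat\sigma'(\rho_{k-1})}{\chi}. \tag{6}$$

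The margin is now independent of the vocabulary size, and its sign decides whether Muon is immune to imbalance.

**Theorem 3** (Sharpness). *Suppose the inputs are orthonormal, $\sigma$ is nonlinear, and $\gamma_*<0$. There are a vocabulary size $n$ and one-hot targets with $K=2$ for which the following holds under CE. For every $T$ and all $\eta_0,\dots,\eta_{T-1}>0$, there are frequencies such that, with probability tending to one as $m\to\infty$,*

$$\ell_n(W^0)<\ell_n(W^1)<\dots<\ell_n(W^T).$$

The hard instance is ordinary class imbalance. Many frequent tokens share one label, and one rare token has the other. As the rare frequency tends to zero, this instance attains (3) in all layers at once.

### 4.3 DEPENDENCE ON ACTIVATION AND DEPTH

**Corollary 4** (Sign of the margin).

*(a) Let $\sigma$ be centered and nonlinear, the inputs orthonormal, and $\lambda_l=1$. At every depth, $\gamma_*/\Gamma_*\ge\frac12\sqrt{1-\hat\sigma'(0)/\chi}>0$.*

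*(b) Let $\sigma$ be centered and nonlinear, $|\langle x_i,x_j\rangle|\le1-\Delta<1$ for $i\ne j$, and $\lambda_l=\chi^{-(L-l)/2}$. If*
$$L\ge18\Big\lceil\frac{2}{1-\hat\sigma'(0)}\log\frac{100n}{\Delta}\Big\rceil,$$
*then $\gamma_*/\Gamma_*\ge3/4$. Hence Theorem 2(a) holds with $\ell_i(W^t)\le2^{-t-1}$.*

*(c) Let $\sigma(z)=\sqrt2\max(z,0)$. For orthonormal inputs and $\lambda_l=1$, the margin is $1/\sqrt2-1/\sqrt\pi>0$ at $L=2$ and is negative for all large $L$. With $\lambda_l=l^{-2}$, it is positive for all large $L$ on any fixed pairwise nonparallel inputs.*

Part (b) needs no orthogonality or randomness in the data. Depth decorrelates forward vectors from the input side and backward vectors from the output side. In the middle layers, each example then has almost entirely its own directions.

### 4.4 GD AND ADAM

We compare against GD with heavy-ball momentum in $[0,1)$, and Adam (Kingma & Ba, 2014) with $\beta_1\in[0,1)$, $\beta_2\in[\frac12,1)$, and any nonnegative stability constant. Learning rates may vary across layers and steps. All hyperparameters may be chosen after seeing the instance.

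**Theorem 5** (Lower bound near initialization). *Let $\sigma$ be odd, $K=1$, $y_i\in\{\pm1\}$, and the loss MSE. Let $d=m$, and let the inputs be a uniformly random orthonormal frame. Fix $L$, $T\ge1$, $\kappa>1$, and $R>0$. There are $n$ and $\pi$ with $\max_i\pi_i/\min_i\pi_i=\kappa$ such that the following holds with probability tending to one as $m\to\infty$.*

*Every run of GD or Adam satisfying $\|W_l^t-W_l^0\|_F\le R\sqrt n$ for all $l$ and $t\le T$ has, at step $T$, root-mean-square error at least*

$$\frac12\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^T$$

*on some group of $n/(T+1)$ examples. The same holds for Muon when $\sigma(z)=z$.*

For large $\kappa$, fitting every example to accuracy $\epsilon$ can thus require $\Omega(\sqrt\kappa\log(1/\epsilon))$ steps. For nonlinear odd $\sigma$, Corollary 4(a) shows that Muon needs $O(\log(1/\epsilon))$ steps on the same instances, with a constant depending only on $\sigma$. Its updates have rank at most $n$ and $\sum_t\eta_t\le2/\gamma$, so it satisfies the distance restriction with $R=2/\gamma$.

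## 5 EXTENSION TO VOCABULARIES LARGER THAN THE WIDTH

When $n>m$, the examples cannot all have their own directions. It suffices that the most frequent ones do. The remaining examples then contribute in proportion to their total probability.

**Theorem 6** (Explicit width). *Let $L=2$ and $\lambda_1=\lambda_2=1$. Let $\sigma$ be centered and nonlinear, with Lipschitz derivative. Fix a set $I$ of $N$ examples with orthonormal inputs and $\delta\in(0,\frac12)$. Put $\tau=\sum_{i\notin I}\pi_i$ and $\Lambda=\log(mnK/\delta)$. There are constants $c,C>0$ and schedules, depending only on $\sigma$, such that each statement holds with probability at least $1-\delta$, simultaneously for all frequencies and admissible targets.*

*(a) Under MSE, if $m\ge CNK\Lambda$, then $\mathcal L(W^t)\le e^{-ct}+C\tau$ for all $t$.*

*(b) Under CE with one-hot targets, if $T\ge1$ and $m\ge CNT^2\Lambda$, then $\mathcal L(W^T)\le Ke^{-cT}+(T+\log K)\tau$.*

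*If $I$ contains every example, these bounds hold for each $\ell_i$.*

For example, take one-hot inputs and targets, Zipf frequencies $\pi_i\propto i^{-\zeta}$ with $\zeta>1$, and $n,K$ polynomial in $m$. Part (b) gives population loss $\tilde O(m^{1-\zeta})$ after $O(\log m)$ steps.

## 6 DISCUSSION AND CONCLUSION

In wide nonlinear networks, imbalance need not slow Muon's guaranteed rate at all. For bigram inputs, the sign of one explicit number separates networks that learn every token at a frequency-free rate from networks that can push a rare token the wrong way for arbitrarily long. The activation, the depth, and the layerwise learning rates can each change this sign.

Theorem 1 holds at arbitrary weights, but the convergence results concern full-batch training near initialization, without momentum. The width is explicit only for two layers. Sharpness is proved for orthonormal inputs under CE, and the case $\gamma_*=0$ is undecided. Theorem 5 does not cover runs that travel far from initialization. Whether a positive margin survives substantial feature learning remains open.

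## A RELATED WORK

**Muon under imbalance.** Wang et al. (2026) and Li et al. (2026) prove balanced learning in linear associative memories with orthonormal embeddings. Li et al. obtain a common exponential rate for all items under grouped frequencies, which is the closest precedent for Theorem 2(b). Vasudeva et al. (2026) study equal-rate learning of spectral components in linear models.

Kim et al. (2026) allow Gaussian embeddings. They analyze one step, and several steps under a thresholded-gradient approximation. Their "add-back-in" argument, like (4), inserts one example into the gradient of the others. They reach storage capacities beyond the dimension, which we do not. Our results differ from these works in treating all frequency vectors at once, with nonlinear features and every layer moving, and in giving a converse.

**Muon on nonlinear objectives.** Davis & Drusvyatskiy (2025) compare one-step loss decreases in deep networks. Roy & Chakraborty (2026) bound the unweighted training loss of a two-layer ReLU network whose first layer is trained. Unlike us, they include momentum and finite Newton–Schulz iterations. Ma et al. (2026) use geometrically decaying steps, as we do under MSE, to obtain condition-free rates for matrix factorization and linear in-context learning. They also prove lower bounds for sign descent.

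**Tools.** Additivity of the nuclear norm over orthogonal subspaces is standard in low-rank recovery (Recht et al., 2010). Our wide-network setting follows Jacot et al. (2018) and Chizat et al. (2019), and Yang & Littwin (2023) derive the corresponding limit for Adam. Decorrelation with depth is known for features (Agarwal et al., 2021) and gradients (Balduzzi et al., 2017). The Chebyshev argument in Theorem 5 is classical (Nemirovski & Yudin, 1983).

## B NUCLEAR-NORM INEQUALITIES

We prove a version of (3) for groups of examples and inexact polar factors.

**Lemma 7.** *Let $G=\sum_{j\in I}\pi_ja_jh_j^\top$. Suppose $\|O\|\le1$ and $\langle O,G\rangle\ge\|G\|_*-\varepsilon$. Then every $I'\subseteq I$ satisfies*
$$\sum_{i\in I'}\pi_i\,a_i^\top Oh_i\ge\sum_{i\in I'}\pi_i\mu_i-\varepsilon .$$

*Proof.* Let $A$ be any partial sum of $G$ that omits $i$. Let $\hat a$ and $\hat h$ be the normalized components of $a_i$ and $h_i$ orthogonal to the other examples, or zero if that component vanishes. The two summands of $Y=\mathrm{polar}(A)+\hat a\hat h^\top$ have orthogonal column spaces and orthogonal row spaces. Hence $\|Y\|\le1$ and $\langle Y,A\rangle=\|A\|_*$.

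Also $|a_i^\top\mathrm{polar}(A)h_i|\le a_i^\parallel h_i^\parallel$, so $a_i^\top Yh_i\ge\mu_i$. Duality gives
$$\|A+\pi_ia_ih_i^\top\|_*\ge\|A\|_*+\pi_i\mu_i.$$

Let $G'$ be the sum over $I'$. Adding its terms one at a time yields $\|G\|_*\ge\|G-G'\|_*+\sum_{I'}\pi_i\mu_i$. Finally, $\langle O,G'\rangle\ge\|G\|_*-\varepsilon-\|G-G'\|_*$. ∎

**Proof of Theorem 1.** Lemma 7 with $I'=\{i\}$ and $\varepsilon=0$ gives (3). For (4), Watson (1992) shows that
$$\partial\|A\|_*=\{\mathrm{polar}(A)+\Pi_cY\Pi_r:\|Y\|\le1\}.$$
The right side of (4) is therefore the maximum of $\langle B,\cdot\rangle$ on this set. Since $\mathrm{polar}(A+sB)\in\partial\|A+sB\|_*$, monotonicity of subdifferentials shows that $\langle B,\mathrm{polar}(A+sB)\rangle$ is at least this maximum for every $s>0$. Every limit point of $\mathrm{polar}(A+sB)$ as $s\downarrow0$ lies in $\partial\|A\|_*$, which gives the reverse inequality in the limit. ∎

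## C CONVERGENCE UNDER A MARGIN CONDITION

Let $\mathcal B(S)=\{W:\|W_l-W_l^0\|\le\lambda_lS\text{ for all }l\}$. Muon stays in this convex set while the sum of its learning rates is at most $S$.

Let $\mathcal U=\mathbb R^K$. For CE with one-hot targets we may instead take $\mathcal U=\{u:\|u\|_1\le2\|u\|\}$. In both cases $\mathcal U$ contains the coordinate vectors and every loss gradient $\nabla_f\ell_i$.

We say that the network has *margin $(\gamma,\Gamma)$ on $I$ up to radius $S$* if, for all $W,W'\in\mathcal B(S)$ and all $u_1,\dots,u_n\in\mathcal U$,

$$\sum_l\lambda_l\|J_i^l(u_i;W)\|_*\le\Gamma\|u_i\|\qquad(i\le n), \tag{7}$$

$$\sum_l\lambda_l\Big(\mu_i^l-\|J_i^l(u_i;W')-J_i^l(u_i;W)\|_*\Big)\ge\gamma\|u_i\|\qquad(i\in I). \tag{8}$$

Here $\mu_i^l$ is (2) for the family $(a_j^l(u_j),h_j^{l-1})_{j\in I}$ at $W$. This condition involves neither the frequencies nor the targets.

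**Proposition 8.** *Assume this condition with $0<\theta=\gamma/\Gamma\le1/\sqrt2$, and suppose the learning rates used sum to at most $S$. If $I$ contains every example, the bounds of Theorem 2 hold. For general $I$, with $\tau=\sum_{i\notin I}\pi_i$, the schedules in Theorem 2(a) and (b) give, respectively,*
$$\mathcal L(W^t)\le\tfrac12(1-\theta^2)^t+17\tau/\theta^2,\qquad\mathcal L(W^t)\le K(1-\theta^2/32)^t+(t+\log K)\tau.$$

*Proof.* At step $t$, let $u_i=\nabla_f\ell_i$ and $\Delta_i=f_i(W^{t+1})-f_i(W^t)$, and let $O_l$ be the polar factor in (1). Integrating along the segment $W(s)$ between the iterates gives, for every $u$,
$$\langle u,\Delta_i\rangle=-\eta_t\sum_l\lambda_l\int_0^1\langle J_i^l(u;W(s)),O_l\rangle\,ds. \tag{9}$$
Kinks of $\sigma$ do not affect (9), because a Lipschitz preactivation has zero derivative almost everywhere on each of its level sets. By (7), $|\langle u,\Delta_i\rangle|\le\Gamma\eta_t\|u\|$ for $u\in\mathcal U$.

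Define the deficit $D_{i,t}=\langle u_i,\Delta_i\rangle+\gamma\eta_t\|u_i\|$. Let $E_l$ be the part of the layer gradient contributed by examples outside $I$. For the remaining part, $O_l$ satisfies the hypothesis of Lemma 7 with $\varepsilon=2\|E_l\|_*$. Apply the lemma in every layer with $I'=\{i\in I:D_{i,t}>0\}$. Then (7)–(9) give
$$\sum_{i\in I}\pi_i(D_{i,t})_+\le2\Gamma\eta_t\sum_{i\notin I}\pi_i\|u_i\|. \tag{10}$$
In particular, every deficit is nonpositive when $I$ contains all examples.

In the first two cases below, we find maps $F_t$ and numbers $b_t\ge0$ such that $\ell_i(W^0)\le b_0$ and
$$\ell_i(W^{t+1})\le F_t(\ell_i(W^t))+D_{i,t},\qquad F_t(x)\le b_{t+1}+(x-b_t)_+\quad(x\ge0). \tag{11}$$
Induction then gives
$$\ell_i(W^t)\le b_t+\sum_{s<t}(D_{i,s})_+. \tag{12}$$

**MSE.** Expanding the square gives $F_t(x)=x-\gamma\eta_t\sqrt{2x}+\Gamma^2\eta_t^2/2$. Take $b_t=\frac12(1-\theta^2)^t$. Then $F_t(b_t)=b_{t+1}$ and $F_t(0)=\theta^2b_t\le b_{t+1}$. Since $F_t$ is convex and $F_t(x)-x$ is decreasing, (11) follows.

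The learning rates sum to at most $2/\gamma$, so every residual has norm at most $1+2/\theta\le3/\theta$. The right sides of (10) therefore sum to at most $12\tau/\theta^2$. The examples outside $I$ contribute at most $4.5\tau/\theta^2$ to $\mathcal L$. Now apply (12).

**CE with one-hot targets.** Let $p$ be the predicted distribution and $y$ the correct class. We have $\|\Delta_i\|_\infty\le\Gamma\eta_t\le1/8$. Using $\log v\le v-1$ and $e^v\le1+v+v^2$ for $|v|\le1$, the change in loss satisfies
$$\log\sum_kp_ke^{\Delta_{ik}-\Delta_{iy}}\le\langle u_i,\Delta_i\rangle+4\Gamma^2\eta_t^2(1-p_y).$$
Since $\|u_i\|\ge1-p_y=1-e^{-\ell_i}$, we may take $F(x)=x-\frac{\theta^2}{16}(1-e^{-x})$. Its derivative lies in $[0,1]$, so (11) holds with $b_0=\log K$ and $b_{t+1}=F(b_t)$.

The inequality $e^{-v}\le1-v/2$ on $[0,1]$ gives $e^{F(x)}-1\le(1-\theta^2/32)(e^x-1)$. Hence $b_t\le K(1-\theta^2/32)^t$. As $\|u_i\|\le\sqrt2$, each right side of (10) is at most $\tau/2$. Every example has loss at most $\log K+t/4$. Now apply (12).

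**CE with arbitrary targets.** Here $I$ contains all examples. The logits $f^*=\log((1-\epsilon)y_i+\epsilon\mathbf 1/K)$ have loss at most $2\epsilon$ and norm at most $M_0=\sqrt K\log(K/\epsilon)$. Put $v_t=\ell_i(W^t)-2\epsilon$. Convexity in the logits gives $v_t\le\|u_i\|(M_0+\Gamma\eta t)$. The Hessian in the logits is at most the identity, so
$$v_{t+1}\le\Big(1-\frac{\gamma\eta}{M_0+\Gamma\eta t}\Big)v_t+\frac{\Gamma^2\eta^2}2 .$$
The factors lie in $[0,1]$, and their product over $t<T$ is at most $(1+M/M_0)^{-\theta}\le\epsilon/\log K$. Since $v_0\le\log K$, we obtain $v_T\le\epsilon+M^2/(2T)\le2\epsilon$. ∎

## D WIDE NETWORKS AND THE THRESHOLD

### D.1 Initialization and Stability

We use the following case of the master theorem of Yang (2020). At initialization, for each $l<L$, consider the empirical law over neurons of
$$\Big((z_i^l)_i,\ \big((W^0_{l+1})^\top a_i^{l+1}(e_k)\big)_{i,k}\Big).$$
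It converges almost surely, against every polynomially bounded test function, to the law of two independent centered Gaussian vectors. Their covariances are $Q^{l-1}$ and $\chi^{L-l-1}P^{l+1}\otimes I_K$. In particular, for all $l\le L$,
$$\langle h_i^{l-1},h_j^{l-1}\rangle\to Q^{l-1}_{ij},\qquad\langle a_i^l(u),a_j^l(u')\rangle\to\chi^{L-l}P^l_{ij}\langle u,u'\rangle. \tag{13}$$

**Lemma 9.** *For fixed $S$, the changes of $h_i^l$ and $a_i^l(u)$ from initialization tend to zero in probability, uniformly over $W\in\mathcal B(S)$ and unit $u$.*

*Proof.* With probability tending to one, $\|W_l^0\|\le3\sqrt m$ for $l\ge2$. Induction on $l$ then shows that $z_i^l$ changes by $O(1)$ in norm and $h_i^l$ by $O(m^{-1/2})$.

For the backward vectors, use downward induction. The change of $W_{l+1}^\top a_i^{l+1}(u)/\sqrt m$ is $o(1)$, and $\sigma'$ is bounded. Writing $g$ for the initial value of $W_{l+1}^\top a_i^{l+1}(u)$, it remains to bound
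$$\frac1m\sum_p\big(\sigma'(z_p)-\sigma'(z^0_p)\big)^2g_p^2 .$$
All but $O(\sqrt m)$ coordinates of $z$ move by less than $m^{-1/4}$. The empirical law of $z^0$ tends to a Gaussian, under which $\sigma'$ is almost surely continuous. Hence $m^{-1}\sum_p(\sigma'(z_p)-\sigma'(z_p^0))^4\to0$ uniformly. The empirical fourth moment of $g$ is bounded, so Cauchy–Schwarz completes the proof. ∎

**Proof of Theorem 2.** Let $S$ be the sum of the learning rates used, which is finite and independent of $m$. By Lemma 9, (13) holds uniformly on $\mathcal B(S)$. Thus
$$\Big\|\sum_ja_j^l(u_j)\Big\|^2\ge\big(\chi^{L-l}p_l-o(1)\big)\sum_j\|u_j\|^2$$
for all $u_j$. It follows that $(a_i^\perp)^2\ge(\chi^{L-l}p_l-o(1))\|u_i\|^2$ and $(a_i^\parallel)^2\le(\chi^{L-l}(1-p_l)+o(1))\|u_i\|^2$. Similarly, $(h_i^\perp)^2\ge q_l-o(1)$ and $(h_i^\parallel)^2\le1-q_l+o(1)$.

The differences of Jacobians in (8) are $o(1)\|u_i\|$. So the left side of (8) is at least $(\gamma_*-o(1))\|u_i\|$, and the left side of (7) is at most $(\Gamma_*+o(1))\|u_i\|$. Proposition 8 applies. ∎

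### D.2 Sharpness

**Proof of Theorem 3.** Let $y_j=e_1$ for $j<n$ and $y_n=e_2$, and give the first $n-1$ tokens equal frequency. Put $u=(e_2-e_1)/\sqrt2$ and $s_i=u^\top f_i$. Then $\ell_j=\log(1+e^{\sqrt2s_j})$ for $j<n$, and $\ell_n=\log(1+e^{-\sqrt2s_n})$. The layer gradient is $\sum_iv_ia_i^l(u)(h_i^{l-1})^\top$, where $v_i=\pi_i\,d\ell_i/ds_i$ and $v_j>0>v_n$.

**The limiting dynamics.** Take fixed vectors $a_i^l,h_i^{l-1}$ with the limiting Gram matrices (13), and define
$$\Phi_i(v)=\sum_l\lambda_l\,(a_i^l)^\top\mathrm{polar}\Big(\sum_jv_ja_j^l(h_j^{l-1})^\top\Big)h_i^{l-1}.$$
For families with Gram matrices $P$ and $Q$, the bilinear expression in this sum is the $(i,i)$ entry of $P^{1/2}\mathrm{polar}(P^{1/2}\mathrm{diag}(v)Q^{1/2})Q^{1/2}$.

Since $\sigma$ is nonlinear, (6) gives $q_l>0$ for all $l$ and $p_l>0$ for $l<L$. In the last layer, $P=\mathbf1\mathbf1^\top$ at every width. The polar map is thus evaluated on matrices of constant rank, where it is continuous. By (9), Lemma 9, and induction, the first $T$ iterates converge in probability to those of
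$$s^{t+1}=s^t-\eta_t\Phi(v^t),\qquad s^0=0.$$
By symmetry, $v_1^t=\dots=v_{n-1}^t$. Also $|s_i^t|\le\Gamma_*\sum_{r<T}\eta_r$, so $v_n^t/v_1^t\to0$ from below as $\pi_n\to0$, uniformly over $t<T$.

**Equality in every layer.** Fix a layer. Put $A=\sum_{j<n}a_jh_j^\top$, $\bar a=\sum_{j<n}a_j$, and $\bar h=\sum_{j<n}h_j$. Both families have constant nonnegative pairwise correlation. Hence $A\bar h$ is a positive multiple of $\bar a$, and $A^\top\bar a$ is a positive multiple of $\bar h$. So $\mathrm{polar}(A)$ maps $\bar h/\|\bar h\|$ to $\bar a/\|\bar a\|$.

The projections of $a_n$ and $h_n$ onto the spans of the other examples are nonnegative multiples of $\bar a$ and $\bar h$. Therefore $a_n^\top\mathrm{polar}(A)h_n=a_n^\parallel h_n^\parallel$. With $B=-a_nh_n^\top$, we also have $\|\Pi_cB\Pi_r\|_*=a_n^\perp h_n^\perp$. This follows from linear independence when $l<L$, and both sides vanish when $l=L$. By (4),
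$$\Phi_n(v^t)\to-\sum_l\lambda_l\mu_n^l\qquad\text{as }\pi_n\to0 .$$

For unit vectors with common correlation $\rho\ge0$, the squared projection of one onto the others is $\rho^2(n-1)/(1+(n-2)\rho)$, which tends to $\rho$. Thus $\sum_l\lambda_l\mu_n^l\to\gamma_*$ as $n\to\infty$. Fix $n$ so that this sum is negative, and then take $\pi_n$ small. Now $\Phi_n(v^t)>0$ for all $t<T$. So $s_n^t$ strictly decreases and $\ell_n$ strictly increases, in the limit and hence at large width. ∎

### D.3 Evaluating the Margin

**Proof of Corollary 4.** For centered $\sigma$ we have $c_0=0$ and $\chi=\sum_kkc_k^2\ge1$.

(a) By (6), $q_l=1$ for all $l$, and $p_l\ge1-\hat\sigma'(0)/\chi>0$ for $l<L$. The last layer contributes zero, and $w_L\le\Gamma_*/2$.

(b) Put $\alpha=1-c_1^2=1-\hat\sigma'(0)>0$ and $l_0=\lceil(2/\alpha)\log(100n/\Delta)\rceil$. With $r=|\rho|$, the Hermite expansion gives $|\hat\sigma(\rho)|\le r(1-\alpha(1-r))$. This map multiplies $r/(1-r)$ by $1-\alpha/(1+\alpha r)\le1-\alpha/2$. Hence $|Q_{ij}^l|\le1/(100n)$ for $i\ne j$ and $l\ge l_0$.

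For $|\rho|\le1/2$, the expansion also gives $|\hat\sigma'(\rho)|/\chi\le(\chi+c_1^2)/(2\chi)\le1-\alpha/2$. So $|P_{ij}^l|\le1/(100n)$ for $i\neq j$ and $l_0<l\le L-l_0$. For these layers, Gershgorin's theorem gives $p_l,q_l\ge0.99$, and the bracket in (5) is at least $0.98$. Every other bracket is at least $-1$, and all $w_l=1$. Thus $\gamma_*/\Gamma_*\ge0.98-3.96\,l_0/L\ge0.76$.

(c) Here $\chi=1$, $\hat\sigma(0)=1/\pi$, and $\hat\sigma'(\rho)=1-\arccos(\rho)/\pi$. These give the value at $L=2$. Hayou et al. (2019) show that $1-\rho_k\sim9\pi^2/(2k^2)$, so $\hat\sigma'(\rho_k)=1-O(1/k)$. Therefore $\sum_l\sqrt{p_lq_l}=O(\log L)$, whereas $(1-p_l)(1-q_l)$ is bounded away from zero for $l\ge L/2$ and large $L$. With $\lambda_l=1$, the margin tends to $-\infty$.

Now take $\lambda_l=l^{-2}$ and pairwise nonparallel inputs. For $i\ne j$ and $k\ge1$, convexity gives $1-Q^{k+1}_{ij}\ge\hat\sigma'(Q^k_{ij})(1-Q^k_{ij})$. If a tail of $\prod_k\hat\sigma'(Q_{ij}^k)$ were positive, $Q_{ij}^k$ would stay away from one. The factors would then stay away from one, which is a contradiction. Hence $p_l\to1$ for each fixed $l$ as $L\to\infty$.

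Dominated convergence gives $\gamma_*\to\sum_ll^{-2}\sqrt{q_l}$. Finally, $q_2>0$: the matrix $Q^1=\sum_kc_k^2(Q^0)^{\odot k}$ is a sum of positive semidefinite terms, infinitely many $c_k$ are nonzero, and $(Q^0)^{\odot k}\to I$. ∎

## E THE LOWER BOUND FOR GD AND ADAM

**Proof of Theorem 5.** Let $\nu_0,\dots,\nu_T$ be the extremal points of the degree-$T$ Chebyshev polynomial shifted to $[1,\kappa]$. The Lagrange basis polynomials for these nodes alternate in sign at zero. Their absolute values there sum to the absolute value of the shifted Chebyshev polynomial at zero, which is at most $((\sqrt\kappa+1)/(\sqrt\kappa-1))^T$. So every polynomial $\psi$ of degree at most $T$ with $\psi(0)=1$ satisfies
$$\max_j|\psi(\nu_j)|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^T. \tag{14}$$

Use $T+1$ groups of $k$ examples, with frequency proportional to $\nu_j$ in group $j$. Let $D=\mathrm{diag}(\nu_j)$, and let $\bar D$ be the corresponding $n\times n$ diagonal matrix. Define an isometry $E:\mathbb R^{T+1}\to\mathbb R^n$ by $E_{ij}=-y_i/\sqrt k$ for $i$ in group $j$, and zero otherwise. Put $r_t=(f_i(W^t)-y_i)_i/\sqrt k$. Then $r_0=E\mathbf1$ and $\bar DE=ED$. The norm of $r_t$ on a group is that group's root-mean-square error.

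**The law of a Jacobian entry.** Fix a layer with $N_l$ entries and choose an entry $e$ uniformly. Let $\hat\xi(W)=\sqrt{N_l}\,(\partial f_i/\partial W_{l,e})_i$. Its row and column indices are independent.

We apply Appendix D.1, together with the fact that the empirical law of $\sqrt m\,(x_{iq})_i$ over coordinates $q$ tends to $\mathcal N(0,I_n)$. These show that $\hat\xi(W^0)$ converges in Wasserstein-2 distance to $\xi=(A_iH_i)_i$. Since $\sigma$ is odd, the $H_i$ are i.i.d., symmetric, of unit variance, and independent of $A$. In the last layer $A_i=1$. In the others, $A_i=\sigma'(Z_i)(bU+b'U_i)$, with independent standard Gaussians $Z_i,U,U_i$ and constants $(b,b')\ne0$.

Given $U$, the variables $y_i\xi_i$ are thus i.i.d. and centered, with variance $v(U)>0$ almost surely. Consequently $\mathbb E\xi\xi^\top=\mathbb E[v(U)]\,I$. By the conditional central limit theorem, as $k\to\infty$,
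$$\zeta:=E^\top\xi\ \longrightarrow\ \zeta_\infty:=\sqrt{v(U)}\;\mathcal N(0,I_{T+1}).$$
The second moments agree, so this convergence also holds in Wasserstein-2 distance.

For fixed $k$, Lemma 9 shows that the following event has probability tending to one as $m\to\infty$: in each layer, $e$ and $\xi$ can be coupled so that $\mathbb E\|\hat\xi(W)-\xi\|^2\le1/k$ for all $W$ in the allowed region. We claim that for large $k$, the theorem's conclusion holds on this event. Otherwise there is a sequence of violating runs with $k\to\infty$, each admitting these couplings. All expectations below are over the couplings.

**Reduction to a polynomial.** We show by induction, passing to subsequences, that
$$\|r_t-E\psi_t(D)\mathbf1\|\to0 \tag{15}$$
for polynomials $\psi_t$ of degree at most $t$ with $\psi_t(0)=1$. This holds at $t=0$. Suppose it holds through some $t<T$, and fix a layer.

Up to a common positive factor, the gradient entry at step $s$ is $\hat g_s=\langle\hat\xi(W^s),\bar Dr_s\rangle$. Put $g_s=\langle\zeta,D\psi_s(D)\mathbf1\rangle$, and define $g_s^\infty$ in the same way from $\zeta_\infty$. The coupling, the covariance of $\xi$, and (15) give $\hat g_s-g_s\to0$ in $L^2$.

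For both optimizers, the update of entry $e$ is $-\alpha_l\sqrt{k/N_l}\,\phi(\hat g)$ for a scalar $\alpha_l$, where
$$\phi(g)=\frac{\sum_{s\le t}\omega_sg_s}{\beta+(1-\beta)\big(\sum_{s\le t}\omega'_sg_s^2\big)^{1/2}},\qquad\phi(0)=0 .$$
Here $\beta\in[0,1]$, with $\beta=1$ for GD. The vectors $\omega,\omega'$ are probability vectors, and $\omega'_s\ge2^{-t}/(t+1)$. Pass to a subsequence on which these parameters converge, and call the limiting function $\phi_\infty$.

The function $\phi$ is jointly continuous in its parameters and in $g\ne0$, and $|\phi(g)|\le C_T(1+\|g\|)$. Also $g^\infty\ne0$ almost surely. Wasserstein-2 convergence therefore gives
$$\|\phi(\hat g)-\phi_\infty(g)\|_{L^2}\to0,\qquad\|\phi(\hat g)\|_{L^2}\to\|\phi_\infty(g^\infty)\|_{L^2}.$$
The last norm is positive. Indeed, $\sum_s\omega_s\psi_s$ equals one at zero and has degree less than $T$, so it cannot vanish at every $\nu_j$. The distance restriction gives $|\alpha_l|\,\|\phi(\hat g)\|_{L^2}\le2R\sqrt{T+1}$. Hence $\alpha_l$ is bounded, and we may assume it converges.

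Let $\bar\xi$ be the average of $\hat\xi$ along the update segment. Integrating along that segment gives
$$r_{t+1}-r_t=-\sum_l\alpha_l\,\mathbb E[\bar\xi\,\phi(\hat g)]=-\sum_l\alpha_l\,\mathbb E[\xi\,\phi_\infty(g)]+o(1).$$
The second equality uses the coupling and the bound $\|\mathbb E[\xi Y]\|\le(\mathbb Ev(U))^{1/2}\|Y\|_{L^2}$.

Exchangeability of the $y_i\xi_i$ within groups shows that $\mathbb E[\xi\phi_\infty(g)]=E\,\mathbb E[\zeta\phi_\infty(g)]$. Moreover, $\mathbb E[\zeta\phi_\infty(g)]\to\mathbb E[\zeta_\infty\phi_\infty(g^\infty)]$. Because $\zeta_\infty$ is orthogonally invariant, this limit lies in $\mathrm{span}\{D\psi_s(D)\mathbf1:s\le t\}$. This proves (15) at step $t+1$.

At step $T$, (14) and (15) contradict the assumed violation. Finally, if $\sigma(z)=z$ and $K=1$, the backward vectors $a_i^l(1)$ do not depend on $i$. Each layer gradient then has rank at most one, so its polar factor is a scalar multiple of it. Muon is then a run of GD with layerwise learning rates. ∎

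## F AN EXPLICIT WIDTH FOR TWO LAYERS

We use the small-ball inequality (Tropp, 2015, Proposition 5.1). Let $\varphi_1,\dots,\varphi_m$ be independent copies of a random vector $\varphi$, and let $\varepsilon_p$ be independent random signs. For any set $\mathcal E$ and $b,t>0$, with probability at least $1-e^{-t^2/2}$,
$$\inf_{w\in\mathcal E}\Big(\sum_p\langle\varphi_p,w\rangle^2\Big)^{1/2}\ge b\sqrt m\inf_{w\in\mathcal E}\Pr\big(|\langle\varphi,w\rangle|\ge2b\big)-2\,\mathbb E\sup_{w\in\mathcal E}\Big\langle\frac1{\sqrt m}\sum_p\varepsilon_p\varphi_p,w\Big\rangle-bt. \tag{16}$$

**Proof of Theorem 6.** In case (a), take $\mathcal U=\mathbb R^K$ and $s=K$. In case (b), take the smaller set $\mathcal U$ of Appendix C and $s=4$. In both cases $\|u\|_1\le\sqrt s\|u\|$ on $\mathcal U$.

We show that $m\ge CNsS^2\Lambda$, with $S\ge1$, gives margin $(\gamma,\Gamma)$ on $I$ up to radius $S$, where $\gamma$ and $\Gamma$ depend only on $\sigma$. Proposition 8 then proves the theorem, with $S=O(1)$ in (a) and $S=O(T)$ in (b).

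**Initialization.** Write $V=W_2^0$ and fix a small constant $\epsilon_0$. Standard Gaussian and subgaussian concentration give the following with probability at least $1-\delta/2$:

- $\|V^\top u\|_\infty\le C\sqrt{s\Lambda}\,\|u\|$ and $\|V^\top u\|\le C\sqrt m\,\|u\|$ on $\mathcal U$. The second bound uses the spectral norm of $V$ in (a) and its row norms in (b).
- $\|h_i^1\|\le2$ for every $i\le n$.
- The singular values of $[h_i^1]_{i\in I}$ lie within $\epsilon_0$ of one. This matrix has independent centered subgaussian entries of variance $1/m$.

We also claim that, with probability at least $1-\delta/2$ and for some $\gamma_0>0$ depending only on $\sigma$,
$$\Big\|\sum_{i\in I}a_i^1(u_i)\Big\|\ge\gamma_0\Big(\sum_{i\in I}\|u_i\|^2\Big)^{1/2}\qquad\text{for all }u_i\in\mathcal U. \tag{17}$$
Apply (16) to $\varphi=(\sigma'(Z_i)v)_{i\in I}$, with independent $Z\sim\mathcal N(0,I_N)$ and $v\sim\mathcal N(0,I_K)$. Let $\mathcal E$ consist of the unit vectors $w\in\mathbb R^{NK}$ with $\|w\|_1\le\sqrt{Ns}$.

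Given $Z$, the variable $\langle\varphi,w\rangle$ is Gaussian with standard deviation $Y=\|\sum_i\sigma'(Z_i)w_i\|$. We have $\mathbb EY^2\ge\mathrm{Var}\,\sigma'(Z_1)>0$. Also, $Y$ is a Lipschitz function of $Z$ with constant at most that of $\sigma'$. Gaussian concentration thus gives $\mathbb EY^4\le C(\mathbb EY^2)^2$. By Paley–Zygmund, the probability in (16) is at least a positive constant for a suitable constant $b$.

Given the preactivations and signs, each coordinate of $m^{-1/2}\sum_p\varepsilon_p\varphi_p$ is Gaussian with bounded variance. The expected supremum in (16) is therefore at most $C\sqrt{Ns\log(2NK)}$. Taking $t=\sqrt{2\log(2/\delta)}$ proves (17).

**Stability.** On $\mathcal B(S)$, each $z_i^1$ changes by at most $S$ in norm. So $h_i^1$ changes by at most $CS/\sqrt m$, and $a_i^1(u)$ by at most $CS\sqrt{s\Lambda/m}\,\|u\|$. The width assumption makes these at most $\epsilon_0/\sqrt N$ and $\epsilon_0\|u\|/\sqrt N$. This gives (7) with a constant $\Gamma$. By Cauchy–Schwarz, (17) persists with constant $\gamma_0-\epsilon_0$, and the singular values stay within $2\epsilon_0$ of one.

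In the first layer, the inputs in $I$ are orthonormal, so $\mu_i^1\ge(\gamma_0-\epsilon_0)\|u_i\|$. In the second, $(h_i^\parallel)^2\le(1+2\epsilon_0)^2-(1-2\epsilon_0)^2=8\epsilon_0$, so $\mu_i^2\ge-\sqrt{8\epsilon_0}\,\|u_i\|$. The differences of Jacobians in (8) total at most $4\epsilon_0\|u_i\|$. For $\epsilon_0$ small enough, (8) holds with $\gamma=\gamma_0/2$. Enlarging $\Gamma$ if necessary ensures $\theta\le1/\sqrt2$. ∎
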